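\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,dsfont,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\newcommand{\one}{\mathds{1}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\graph}{graph}

\begin{document}
\title{A Short Proof of the Characterization of Copulas\\ with Implicit Dependence Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bivariate copula has an \emph{implicit dependence support} if its mass is concentrated on the set $f(x)=g(y)$ for some measure-preserving functions $f$ and $g$. Sumetkijakan showed that this happens exactly when two $\sigma$-algebras associated with the copula are non-atomic, using isomorphisms of measure algebras.

We give a short, self-contained proof in which $f$ and $g$ are obtained from two ternary series and one distribution function. The original theorem is worded for a prescribed pair $f,g$, and in that form one of its implications is false. We prove this implication in the existential form that the original argument establishes, and we determine exactly when it holds for a prescribed pair.
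\end{abstract}

\section{Introduction}

The dependence between two continuous random variables is described by their copula. At one extreme is independence, and at the other is complete dependence, where one variable is a function of the other. A symmetric relaxation of complete dependence asks that the uniform variables $X$ and $Y$ with joint distribution function $C$ satisfy $f(X)=g(Y)$ almost surely for some measure-preserving $f$ and $g$. The copula $C$ then has an \emph{implicit dependence support}. Darsow and Olsen \cite{DO} classified idempotent copulas through their $\sigma$-algebras of invariant sets. Building on their method, Sumetkijakan \cite{Sum} attached two $\sigma$-algebras $\sigma_C$ and $\sigma_C^*$ to every copula, and proved that $C$ has an implicit dependence support if and only if both are non-atomic. These $\sigma$-algebras were later used to classify pre-idempotent copulas \cite{CS}.

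The only earlier proof that we know of is the one in \cite{Sum}. It establishes the Boolean properties of the Markov operator $T_C$ by operator computations. It then passes between operators and supports by means of the $*$-product, the uniqueness of left inverses and a dyadic covering. Its main step uses two further results, taken from \cite{DO}: the measure algebra of a non-atomic sub-$\sigma$-algebra of the Borel sets is isomorphic to that of the unit interval, and every such isomorphism is induced by a point map.

Our proof needs none of these steps. A second-moment identity shows that $T_C\one_S=\one_R$ just says that the events $\{X\in R\}$ and $\{Y\in S\}$ agree almost surely. We take a dense sequence of such pairs $(R_n,S_n)$ and form the sums $\sum 3^{-n}\one_{R_n}(X)$ and $\sum 3^{-n}\one_{S_n}(Y)$. They are the same random variable, and a jump in its distribution function would give an atom of $\sigma_C$. The probability integral transform therefore yields $f$ and $g$ together.

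The ingredients are classical. The ternary series is the characteristic function of a sequence of sets, due to Szpilrajn (Marczewski) \cite{Szp}. Following such a coding by a distribution function is a familiar device in the isomorphism theory of measure spaces; see \cite[Chapter 9]{Bog}. The second-moment identity is a standard exercise on conditional expectation \cite[Section 4.1]{Dur}. A variable that is a function both of $X$ and of $Y$ is a common part in the sense of G\'acs and K\"orner \cite{GK}. The simplification comes from coding both coordinates at once on the probability space of the copula, so that no isomorphism has to be constructed, transported or realized.

The statement of \cite[Theorem 4.6]{Sum} needs one correction. It fixes $f$ and $g$ and asserts that three conditions are equivalent, but for a fixed pair the third does not imply the other two (Example \ref{ex}). The proof given there constructs a new pair at this point. Theorem \ref{main} contains that existential assertion, every implication that is valid for a fixed pair, and the extra condition $T_Cg=f$ that repairs the remaining one.

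Section \ref{sec:bg} fixes notation, Section \ref{sec:sigma} describes the associated $\sigma$-algebras in terms of events, and Section \ref{sec:main} proves the characterization.

\section{Background on copulas and Markov operators}\label{sec:bg}

Let $I=[0,1]$, with Borel $\sigma$-algebra $\B$ and Lebesgue measure $\lambda$. Functions on $I$ are Borel, and elements of $L^1=L^1(I,\lambda)$ are identified when they agree almost everywhere. A function $f\colon I\to I$ is \emph{measure-preserving} if $\lambda(f^{-1}(B))=\lambda(B)$ for all $B\in\B$. We write $e(x)=x$.

A \emph{copula} $C$ is the distribution function of a probability measure $\mu_C$ on $I^2$ with uniform marginals. Throughout, $X$ and $Y$ are the coordinates on the probability space $(I^2,\mu_C)$, and $\E$ is the expectation on this space. The \emph{Markov operator} of $C$ \cite{ODN} acts on $L^1$ by
\[
(T_C\psi)(x)=\frac{d}{dx}\int_0^1\partial_2C(x,t)\psi(t)\,dt .
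\]
The Lipschitz function $C(x,\cdot)$ is the distribution function of the measure $S\mapsto\mu_C([0,x]\times S)$, so the integral equals $\E[\psi(Y)\one_{\{X\le x\}}]$. Conditioning on $X$ and differentiating gives the usual interpretation
\begin{equation}\label{ce}
(T_C\psi)(X)=\E[\psi(Y)\mid X]\quad\text{a.s.}
\end{equation}

Let $f$ and $g$ be measure-preserving and let $U$ be uniform on $I$. We denote by $T_{ef}$ and $T_{ge}$ the Markov operators of the copulas of $(U,f(U))$ and $(g(U),U)$. Since $Y=f(X)$ a.s.\ for the first copula and $X=g(Y)$ a.s.\ for the second, \eqref{ce} gives $T_{ef}\theta=\theta\circ f$ and $T_{ge}(\theta\circ g)=\theta$. Hence
\begin{equation}\label{comp}
T_{ef}T_{ge}(\theta\circ g)=\theta\circ f\qquad(\theta\in L^1).
\end{equation}

Apart from basic integration theory, we use three textbook facts.
\begin{enumerate}
\renewcommand{\labelenumi}{\roman{enumi}.}
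\item For measure-preserving $g$, the integrable $g^{-1}(\B)$-measurable functions are the functions $\theta\circ g$ with $\theta\in L^1$ (the Doob--Dynkin lemma).
\item Every subfamily of $\B$ has a countable dense subset for the distance $\lambda(S\triangle S')$, because subsets of the separable metric space $L^1$ are separable.
\item If a random variable $Z$ has a continuous distribution function $F$, then $F(Z)$ is uniform on $I$.
\end{enumerate}

\section{Associated $\sigma$-algebras}\label{sec:sigma}

Following \cite{Sum}, put
\begin{align*}
\sigma_C&=\{S\in\B\colon T_C\one_S=\one_R\text{ for some }R\in\B\},\\
\sigma_C^*&=\{R\in\B\colon T_C\one_S=\one_R\text{ for some }S\in\B\}.
\end{align*}

\begin{lem}\label{lem}
Let $C$ be a copula, $\varphi,\psi\in L^1$ and $R,S\in\B$.
\begin{enumerate}
\item If $\varphi(X)=\psi(Y)$ a.s., then $T_C\psi=\varphi$.
\item The converse holds if $\int\varphi^2\,d\lambda=\int\psi^2\,d\lambda<\infty$.
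\item $T_C\one_S=\one_R$ if and only if $\one_R(X)=\one_S(Y)$ a.s.
\end{enumerate}
\end{lem}
\begin{proof}
Part 1 is immediate from \eqref{ce}. For part 2, if $T_C\psi=\varphi$ then \eqref{ce} gives $\E[\varphi(X)\psi(Y)]=\E[\varphi(X)^2]$, so
\[
\E\big[(\varphi(X)-\psi(Y))^2\big]=\int\psi^2\,d\lambda-\int\varphi^2\,d\lambda=0 .
\]
Part 3 follows from parts 1 and 2, because $T_C\one_S=\one_R$ implies $\lambda(S)=\lambda(R)$ on taking expectations in \eqref{ce}.
\end{proof}

Almost sure equality of events is preserved by complements and countable unions. So part 3 shows that $\sigma_C$ and $\sigma_C^*$ are $\sigma$-algebras, and both contain the Borel null sets.

\section{Non-atomic copulas}\label{sec:main}

\begin{defn}
An \emph{atom} of a $\sigma$-algebra $\mathscr S\subseteq\B$ is a set $A\in\mathscr S$ such that $\lambda(A)>0$ and $\lambda(A\cap S)\in\{0,\lambda(A)\}$ for every $S\in\mathscr S$. We call $\mathscr S$ \emph{non-atomic} if it has no atom, and we call a copula $C$ \emph{non-atomic} if $\sigma_C$ and $\sigma_C^*$ are both non-atomic.
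\end{defn}

\begin{thm}\label{main}
Let $C$ be a copula. For measure-preserving functions $f$ and $g$, consider the following conditions.
\begin{enumerate}
\item $\mu_C(\graph\{f=g\})=1$, where $\graph\{f=g\}=\{(x,y)\colon f(x)=g(y)\}$.
\item $T_C=T_{ef}T_{ge}$ on the integrable $g^{-1}(\B)$-measurable functions.
\item $C$ is non-atomic, $g^{-1}(\B)\subseteq\sigma_C$ and $f^{-1}(\B)\subseteq\sigma_C^*$.
\end{enumerate}
Then:
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item For every pair $f,g$, conditions 1 and 2 are equivalent to each other and to $T_Cg=f$, and they imply condition 3.
\item If $\sigma_C$ is non-atomic, then some pair $f,g$ satisfies all three conditions.
\item The pair in (b) can be chosen so that $\sigma_C=g^{-1}(\B)$ and $\sigma_C^*=f^{-1}(\B)$ up to null sets.
\item If a given pair $f,g$ satisfies condition 3, then $T_Cg$ has a measure-preserving version $h$, and the pair $h,g$ satisfies all three conditions.
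\end{enumerate}
In particular, $C$ has an implicit dependence support if and only if it is non-atomic.
\end{thm}

The characterization consists of (a) and (b). Parts (c) and (d) are supplements; (c) is also yielded by the construction in \cite{Sum}.

\begin{proof}
(a) Condition 1 says that $f(X)=g(Y)$ a.s. It implies $T_C(\theta\circ g)=\theta\circ f$ for all $\theta\in L^1$ by Lemma \ref{lem}(1), and this is condition 2 by \eqref{comp} and fact i. Taking $\theta=e$ shows that condition 2 implies $T_Cg=f$. In turn, $T_Cg=f$ implies condition 1 by Lemma \ref{lem}(2), since $\int f^2\,d\lambda=\int g^2\,d\lambda=1/3$.

Taking $\theta=\one_B$ gives $T_C\one_{g^{-1}(B)}=\one_{f^{-1}(B)}$, and hence the two inclusions in condition 3. Let $A\in\sigma_C$ have positive measure and choose an integer $n>1/\lambda(A)$. The sets $g^{-1}([\frac{k-1}{n},\frac kn])$, $1\le k\le n$, belong to $\sigma_C$, cover $I$ and have measure $1/n$. One of them meets $A$ in a set of measure strictly between $0$ and $\lambda(A)$, so $A$ is not an atom. The same argument with $f$ applies to $\sigma_C^*$.

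\smallskip
(b) By fact ii, there is a sequence $(S_n)$ that is dense in $\sigma_C$. Choose $R_n$ with $T_C\one_{S_n}=\one_{R_n}$, and put
\[
\alpha=\sum_{n\ge1}3^{-n}\one_{R_n},\qquad \beta=\sum_{n\ge1}3^{-n}\one_{S_n}.
\]
By Lemma \ref{lem}(3), $\alpha(X)=\beta(Y)$ a.s. Let $F$ be the distribution function of this random variable.

Consider a level set $A=\{\beta=t\}$. It belongs to $\sigma_C$ because $\beta$ is $\sigma_C$-measurable. Since $3^{-n}>\sum_{m>n}3^{-m}$, the value $\beta(y)$ determines which of the sets $S_n$ contain $y$. Thus each $S_n$ either contains $A$ or is disjoint from it. By density, $\lambda(A\cap S)\in\{0,\lambda(A)\}$ for every $S\in\sigma_C$. As $\sigma_C$ has no atom, $\lambda(A)=0$.

Hence $F$ is continuous. By fact iii, the functions
\[
f=F\circ\alpha\qquad\text{and}\qquad g=F\circ\beta
\]
are measure-preserving. They satisfy $f(X)=g(Y)$ a.s., which is condition 1, and (a) gives the other two conditions.

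\smallskip
(c) Keep the pair just constructed. Let $\mathscr G\subseteq\sigma_C$ be the $\sigma$-algebra of Borel sets that differ from a member of $g^{-1}(\B)$ by a null set. The sets $\{\beta\le t\}\subseteq\{g\le F(t)\}$ both have measure $F(t)$, so $\beta$ is $\mathscr G$-measurable. Its ternary digits $\one_{S_n}$ are then $\mathscr G$-measurable too. Every $\one_S$ with $S\in\sigma_C$ is an $L^1$-limit, hence an a.e.\ limit, of functions $\one_{S_n}$. Therefore $\sigma_C=\mathscr G$. If $R\in\sigma_C^*$, it follows that $\one_R=T_C\one_{g^{-1}(B)}=\one_{f^{-1}(B)}$ a.e.\ for some $B\in\B$.

\smallskip
(d) Expand the given $g$ in binary as $g=\sum_{n\ge1}2^{-n}\one_{S_n}$, with $1=0.11\ldots$ and $S_n\in g^{-1}(\B)\subseteq\sigma_C$. Choose $R_n$ with $T_C\one_{S_n}=\one_{R_n}$ and put $h=\sum_{n\ge1}2^{-n}\one_{R_n}$. By Lemma \ref{lem}(3), $h(X)=g(Y)$ a.s. So $h$ is measure-preserving, and (a) applies to the pair $h,g$.
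\end{proof}

By (a), a prescribed pair that satisfies condition 3 satisfies conditions 1 and 2 exactly when $f=T_Cg$. This requirement cannot be dropped.

\begin{exam}\label{ex}
Let $C(u,v)=\min(u,v)$, so that $X=Y$ a.s.\ and $T_C$ is the identity. Then $\sigma_C=\sigma_C^*=\B$, and condition 3 holds for every measure-preserving pair. For $f(x)=x$ and $g(y)=1-y$, however,
\[
\mu_C(\graph\{f=g\})=\mu_C\{X=\tfrac12\}=0 .
\]
Thus conditions 1 and 2 fail for this pair, and the implication from 3 to 2 in \cite[Theorem 4.6]{Sum} has to be understood as in (b) or (d).
\end{exam}

\end{document}
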